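\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Flow-Based Network Creation: Optimal Dynamics for Equal Budgets\\ and the Price of Anarchy for Unequal Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Flow-Based Network Creation Games of Echzell, Friedrich, Lenzner and Melnichenko, $n$ selfish agents spend a budget on links to maximize their minimum or average flow to the other agents. These games were analyzed for equal budgets only. Even then an equilibrium can lose almost half of the optimal bandwidth, and improving moves can cycle.

For equal budgets $k$ we prove that from every network at most $2kn^3$ single-edge moves, none of which hurts the moving agent, lead to a social optimum. In both games, random dynamics that accept ties therefore reach the optimal networks almost surely and never leave them. For arbitrary positive integer budgets we construct a network that is optimal and a pure Nash equilibrium in both games. For the average flow game we determine the Price of Anarchy of every positive budget vector within a factor of $12$. It is of order $\min\{n-1,\,2/(1-\gamma)\}$, where $\gamma$ is the Gini coefficient of the budgets. We also show that in every equilibrium of this game any two nodes of the $t$-core can exchange $t$ units of flow, a property observed for nearly all pairs in maps of the Internet.
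\end{abstract}

\section{Introduction}
Network creation games are meant to explain how independent agents, such as Internet service providers, manage to build good networks. In most of these games the agents want short distances~\cite{FLMPS}. Echzell et al.~\cite{EFLM} introduced games in which they want bandwidth. They showed that with equal budgets every equilibrium provides at least half of the optimal bandwidth, and they suggested that such incentives may be the reason for the core structure of real networks.

Three gaps separate this result from an explanation. First, improving moves can cycle, so it is unclear which networks the agents actually reach. Second, real providers differ in size by orders of magnitude, and for unequal budgets not even the existence of equilibria was known. Third, real networks have a whole hierarchy of cores, whereas~\cite{EFLM} finds a single well-connected cluster. We address all three.

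\subsection{Model and Notation}
The agents $V=\{1,\dots,n\}$, $n\ge2$, have integer budgets $b_1\ge\dots\ge b_n\ge1$ with sum $B$. The model of~\cite{EFLM} is the case where all budgets equal some $k<n$. Real budgets and capacities are treated in Section~\ref{sec:real}.

We regard a link of capacity $c$ as $c$ parallel unit edges. A strategy of agent $v$ is a multiset of at most $b_v$ edges $(v,x)$ with $x\neq v$, which $v$ \emph{owns}. A strategy profile is thus a directed multigraph $G$, the \emph{network}. Directions record only ownership and are ignored for flows, paths and degrees.

Let $d(S)$ be the number of edges with exactly one end in $S$, and let $d(v)$ be the degree of $v$. A set $S$ \emph{splits} $X$ if $X$ meets both $S$ and its complement. The maximum flow between $v$ and $x$, or equivalently the size of a minimum $v$-$x$-cut, is $\lambda(v,x)$. The minimum of these values over all unordered pairs is $\lambda(G)$, and their sum is $W(G)$. We consider three games.
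\begin{itemize}
\item In the \emph{avg-flowNCG} agent $v$ maximizes $\sum_{x\ne v}\lambda(v,x)/(n-1)$. The social utility is $W(G)/\binom n2$.
\item In the \emph{min-flowNCG} agent $v$ first maximizes $\lambda(G)$ and then the number of nodes $x$ with $\lambda(v,x)>\lambda(G)$. The social utility is $\lambda(G)$.
\item In a \emph{concave flowNCG} agent $v$ maximizes $\sum_{x\ne v}\varphi_v(\lambda(v,x))$ for its own strictly increasing concave function $\varphi_v$. The social utility is $W(G)/\binom n2$.
\end{itemize}
The first two are the games of~\cite{EFLM}, and the third contains the first. A network is a \emph{pure Nash equilibrium (NE)} if no agent has an \emph{improving} move, that is, a strategy change that increases its utility. The \emph{Price of Anarchy (PoA)} and the \emph{Price of Stability (PoS)} of a budget vector are the optimal social utility divided by that of the worst and of the best NE, respectively.

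A move is \emph{harmless} if it does not decrease the utility of the mover. A \emph{swap} replaces one edge $(v,y)$ by an edge $(v,z)$. In such a swap a cut loses one edge if it separates $y$ from both $v$ and $z$. It gains one edge if it separates $z$ from both $v$ and $y$. All other cuts keep their size.

The \emph{Gini coefficient} of the budgets is $\gamma=\sum_{i<j}(b_i-b_j)/((n-1)B)\in[0,1)$. It enters through
\begin{equation}\label{eq:M}
M:=\sum_{i<j}\min\{b_i,b_j\}=\sum_{j}(j-1)b_j=\tfrac12(n-1)B(1-\gamma).
\end{equation}

We use four standard facts about undirected multigraphs.
\begin{itemize}
\item[(F1)] $\lambda(a,c)\ge\min\{\lambda(a,x),\lambda(x,c)\}$. Hence, with $\lambda(a,a)=\infty$, the relation $\lambda(a,c)\ge t$ is an equivalence relation. Its classes are the \emph{$t$-classes}.
\item[(F2)] $d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y)$. Moreover, $d(X)+d(Y)-d(X\setminus Y)-d(Y\setminus X)$ is twice the number of edges between $X\cap Y$ and $V\setminus(X\cup Y)$.
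\item[(F3)] If $A$ is a side of a minimum cut between some two nodes, then for distinct $a,c\in A$ some minimum $a$-$c$-cut has a side contained in $A$~\cite{GH}.
\item[(F4)] Let $\rho\ge0$ be a symmetric function on pairs of nodes. Put $R(X)=\max\{\rho(a,c):a\in X,\,c\notin X\}$ and $R(\emptyset)=R(V)=0$. Then for all $X,Y$ the sum $R(X)+R(Y)$ is at most $R(X\cap Y)+R(X\cup Y)$ or at most $R(X\setminus Y)+R(Y\setminus X)$~\cite{Frank}.
\end{itemize}

\subsection{Related Work}
For equal budgets $k<n$, Echzell et al.~\cite{EFLM} show that the optimum is $2k$ and that the PoS is $1$. The PoA is $2k/(k+1)$ in the min-flowNCG and has an almost tight bound of $2$ in the avg-flowNCG. Both games have cycles of improving moves. They name non-uniform budgets and non-integer capacities as open directions. We know of no later published work on these directions or on the dynamics.

For distance-based games, non-uniform budgets are studied in~\cite{Ehsani} and cycling dynamics in~\cite{KL}. Mihal\'ak and Schlegel~\cite{MS} prove that asymmetric swap equilibria have at most one nontrivial $2$-edge-connected component. Our Theorem~\ref{thm:nested} is a statement of this kind for all levels of connectivity. The idea that indifferent agents drift away from non-strict equilibria appears in the work of Bala and Goyal~\cite{BG}. Sink equilibria are due to Goemans et al.~\cite{GMV}, and we use the version that allows ties~\cite{BS}. Inequality has been studied as an outcome of network formation~\cite{JD} and, via the Gini coefficient, in routing games~\cite{Gemici}. The relation between cores and connectivity in the Internet was observed in~\cite{Carmi,ABB}.

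Our tools come from the theory of edge connectivity. Building graphs by subdividing edges with a new node, and uncrossing tight sets at a node, go back to Lov\'asz, Mader~\cite{Mader78} and Frank~\cite{Frank}. Without edge ownership, the networks of Section~\ref{sec:opt} are classical objects of network synthesis~\cite{GH,CF}. Lemma~\ref{lem:side} is a variant of a theorem of Mader~\cite{Mader73}. Swapping an edge from a smaller cluster to a larger one, as in Lemma~\ref{lem:merge}, is an idea from~\cite{EFLM}.

\subsection{Our Contribution}
We have two main results. The first is that with equal budgets, selfish agents that accept ties end up in an \emph{optimal} network (Theorem~\ref{thm:dyn}). Neither the inefficient equilibria nor the cycles of~\cite{EFLM} can trap them. The path to the optimum has polynomial length, but we do not bound the expected time that random dynamics need.

The second is that with unequal budgets the PoA of the avg-flowNCG is governed by the Gini coefficient (Theorem~\ref{thm:poa}). The upper and lower bounds match up to a constant for each single budget vector. For example, the PoA is $\Theta(\log n)$ if the budgets follow Zipf's law.

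On the way we show that optimal equilibria exist for all positive budgets (Theorem~\ref{thm:pos}). We also show that the equilibria of concave games have a hierarchy of well-connected cores (Corollary~\ref{cor:core}). Table~\ref{tab} gives an overview.

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
 & \multicolumn{2}{l}{\textbf{Arbitrary positive integer budgets}} & \textbf{Equal budgets}\\
\textbf{Model} & PoS (Thm.~\ref{thm:pos}) & PoA (Thm.~\ref{thm:poa}) & Harmless dynamics (Thm.~\ref{thm:dyn})\\
\midrule
avg-flowNCG & $1$ & between $K/12$ and $K$ & reach the optimum\\
concave flowNCG & $1$ & at most $K$ & reach the optimum\\
min-flowNCG & $1$ & not studied here & reach the optimum\\
\bottomrule
\end{tabular}
\caption{Summary of the results, with $K=\min\{n-1,\,2/(1-\gamma)\}$.}\label{tab}
\end{table}

\section{Social Optimum}\label{sec:opt}
Call a network \emph{full} if all agents spend their whole budgets. Call it \emph{saturated} if $\lambda(v,x)=\min\{d(v),d(x)\}$ for all $v\neq x$. The next lemma will produce both the best and the bad equilibria.

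\begin{lemma}\label{lem:real}
Let $d_1\ge\dots\ge d_n\ge2$ be integers with $d_i\ge b_i$, and put $P_j=\sum_{i\le j}(2b_i-d_i)$. Assume that all $P_j\ge0$, that $P_n=0$, and that $d_1=b_1$ or $d_1\le d_2+1$. Then there is a full saturated network with degrees $d_1,\dots,d_n$.

If in addition $d_1=b_1$ and $P_{j-1}\ge d_j$ for $2\le j\le p$, then in this network each agent $i\le p$ buys edges only to agents with an index larger than $i$.
\end{lemma}
\begin{proof}
Give node $i$ a set of $d_i$ half-edges, namely $b_i$ \emph{tails} and $d_i-b_i$ \emph{heads}. An edge is \emph{proper} if it consists of a tail and a head, and \emph{open} if it consists of two tails. Loops are allowed for now.

We insert the nodes in order. All half-edges of the inserted nodes will be paired into proper and open edges, except for at most one \emph{pending} tail. After node $j$ there are therefore $\lfloor P_j/2\rfloor$ open edges, and a tail is pending exactly if $P_j$ is odd. At most one edge is \emph{marked}.

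\medskip\noindent\textbf{Algorithm 1.} Pair the half-edges of node $1$ into proper and open loops, leaving a tail pending if $d_1$ is odd. For $j=2,\dots,n$, call the existing edges \emph{old}, put $q=\lfloor d_j/2\rfloor$, and do the following.
\begin{enumerate}
\item Suppose $d_j$ is odd. If no tail is pending, make a tail of $j$ pending; we say that $j$ \emph{starts}. Otherwise join the pending tail to a head of $j$, or to a tail if $j$ has no head; we say that $j$ \emph{finishes}.
\item Group the other $2q$ half-edges of $j$ into pairs, with as many tail--head pairs as possible.
\item Choose $q$ distinct old edges. Include the marked edge if there is one, and subject to this take as many open edges as possible.
\item Match the pairs to the chosen edges so that head--head pairs get open edges. The marked edge gets a head--head pair only if this is unavoidable. Subdivide each chosen edge by $j$: join its two half-edges to the two half-edges of its pair, never a head to a head.
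\item If $j$ starts, mark an old edge that was not chosen, an open one if possible. If $j$ finishes, drop the mark. Otherwise pass the mark, if there is one, to one of the two parts of the marked edge, an open one if possible.
\end{enumerate}

\emph{The steps can be carried out.} Node $1$ can be handled since $P_1\ge0$. When $j$ arrives there are $\lfloor(d_1+\dots+d_{j-1})/2\rfloor\ge q$ old edges. If $j$ starts, the degree sum is even and $d_j$ is odd, so there are more than $q$.

Let $g$ be the number of head--head pairs. Node $j$ has $P_{j-1}-P_j$ more heads than tails. So if $g>0$, then $2g\le P_{j-1}-P_j$ unless $j$ starts. If $j$ starts, then $2g=P_{j-1}-P_j+1$ and $P_j\ge1$. In both cases $g$ is at most $\lfloor P_{j-1}/2\rfloor$, the number of open old edges. If an edge is marked, then $j$ does not start, so one of its pairs contains a tail and $g\le q-1$. Hence at least $g$ chosen edges are open.

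Since $P_n=0$, all edges are proper at the end. Each edge is owned by the node of its tail, so agent $i$ owns $b_i$ edges.

\emph{The network is saturated.} Later subdivisions turn distinct edges into edge-disjoint trails with the same ends. We claim that every $j\ge2$ has $d_j$ edge-disjoint trails to $\{1,\dots,j-1\}$. Step~4 provides $2q$ of them. If $j$ finishes, Step~1 provides one more. If $j$ starts, let $j'$ be the next node that finishes. It lies on the trail of the edge that $j$ marked, and both ends of this edge precede $j$. The missing trail uses the edge from $j$ to $j'$ created in Step~1 and continues along the trail of the marked edge.

Apply the claim to the first node of a nonempty set $S\not\ni1$. This gives $d(S)\ge\max_{j\in S}d_j$. Every cut has a side that avoids node $1$, so $\lambda(i,j)\ge\min\{d_i,d_j\}$.

Loops can occur only at node $1$. If $d_1=b_1$, this node has no heads and thus no proper loops. Otherwise $d(V\setminus\{1\})\ge d_2\ge d_1-1$, which leaves no room for a loop.

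\emph{The additional statement.} For $2\le j\le p$ there are at least $q$ open old edges. If $j$ starts there are more than $q$, since then $P_{j-1}$ is even and $d_j$ is odd. By induction all chosen edges and the marked edge are open. Indeed, since $g\le q-1$, the marked edge receives a pair with a tail and so has an open part.

Thus right after the insertion of a node $i\le p$, including $i=1$, each of its tails is pending or in an open edge. Such a tail must get a new partner later, and new partners always belong to later nodes.
\end{proof}

The optimal degrees are obtained by water-filling. Let $\tau$ be the largest integer with $\sum_i\max\{b_i,\tau\}\le2B$. Then $\tau\ge2$. Since $2B<\sum_i\max\{b_i,\tau+1\}\le B+n\tau$, we also have $\tau>B/n$.

Start with the sequence $\max\{b_i,\tau\}$. Raise its entries of value $\tau$ to $\tau+1$, from left to right, until the sum is $2B$. The resulting sequence $d^*$ is nonincreasing and has $d^*_n=\tau$.

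\begin{theorem}\label{thm:opt}
Algorithm~1 computes a full saturated network $G^*$ with degrees $d^*$ in time polynomial in $B$. This network maximizes both $W(G)$ and $\lambda(G)$, and
\[\tfrac12(n-1)B<W(G^*)\le(n-1)B.\]
\end{theorem}
\begin{proof}
If $2b_i-d_i^*<0$, then $d_i^*\le\tau+1$ and so $2b_i\le\tau$. Hence no later term $2b_j-d^*_j$ is positive. The terms sum to zero, so all $P_j\ge0$. Also $d_1^*=b_1$ or $d^*_1\le\tau+1\le d^*_2+1$. Thus Lemma~\ref{lem:real} applies.

Let $G$ be any network. Agent $v$ owns at most $b_v$ edges, and the in-degrees sum to at most $B$. So for every integer $t\ge0$,
\[\sum_v\min\{d(v),t\}\le\min\Big\{nt,\;B+\sum_v\min\{b_v,t\}\Big\}.\]
The sequence $d^*$ attains the first bound for $t\le\tau$ and the second for $t\ge\tau+1$.

The sum $L_j$ of the $j$ smallest degrees equals $\max_t\big(\sum_v\min\{d(v),t\}-(n-j)t\big)$. Therefore $G^*$ maximizes every $L_j$. Now $\lambda(G)\le L_1$ and
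\[W(G)\le\sum_{v<x}\min\{d(v),d(x)\}=L_1+\dots+L_{n-1},\]
and both hold with equality for $G^*$. Finally, $\binom n2\tau\le W(G^*)\le\sum_{i<j}(d^*_i+d^*_j)/2=(n-1)B$.
\end{proof}

For equal budgets $k$ we get $d^*_i=2k$. A network with $W(G)=(n-1)B$ must be full, regular and saturated. So in all three games the optimal networks are then exactly those with $\lambda(G)=2k$.

\section{Structural Properties of Equilibria}
We begin with two lemmas that we will use again for the dynamics.

\begin{lemma}\label{lem:side}
In a loopless multigraph, let $A$ be a side of a minimum cut between some two nodes, and let $d(A)\le s$. Then $A$ contains a node of degree at most $s$, or two adjacent nodes $a,c$ with $\lambda(a,c)>s$.
\end{lemma}
\begin{proof}
Take an inclusion-minimal $A'\subseteq A$ that satisfies both assumptions. If $A'$ spans no edge, its nodes have degree at most $d(A')\le s$. Otherwise let $a,c\in A'$ be adjacent. By (F3), a proper subset of $A'$ is a side of a minimum $a$-$c$-cut. Minimality gives $\lambda(a,c)>s$.
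\end{proof}

\begin{lemma}\label{lem:merge}
Let $X\ne Y$ be $t$-classes, and let $\ell<t$ be the common value of $\lambda$ on $X\times Y$. Let $v$ swap an edge $(v,y)$ with $v,y\in X$ for $(v,z)$ with $z\in Y$.
\begin{itemize}
\item[(a)] Only pairs inside $X$ can lose flow, and they lose at most one unit.
\item[(b)] The flow between $v$ and each node of $Y$ increases. If $\ell\le t-2$, the flow of every pair in $X\times Y$ increases.
\item[(c)] If $|X|\le|Y|$, the swap is improving in every concave flowNCG.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $S$ splits $X$ and separates two nodes $a,c$ of another $t$-class $Z$. Choose $A\supseteq X$ with $A\cap Z=\emptyset$ and $d(A)<t$. Then $S\cap A$ splits $X$, and $S\cup A$ separates $a$ from $c$. By (F2),
\begin{equation}\label{eq:cross}
d(S)\ge t+\lambda(a,c)-d(A)>\lambda(a,c).
\end{equation}

(a) A cut that loses an edge splits $X$, so it keeps at least $t-1$ edges. This protects pairs from different classes. Pairs inside a class other than $X$ are protected by~\eqref{eq:cross}.

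(b) Consider a cut that separates $x\in X$ from $w\in Y$. If it splits neither class, it gains an edge. Otherwise it had at least $t$ edges and keeps at least $t-1$, which suffices if $\ell\le t-2$. If $x=v$ and the cut loses an edge, then it splits $X$ and separates $z$ from $w$. By~\eqref{eq:cross} it keeps at least $t>\ell$ edges.

(c) Agent $v$ gains at least $|Y|\,(\varphi_v(\ell+1)-\varphi_v(\ell))$ and loses at most $(|X|-1)(\varphi_v(t)-\varphi_v(t-1))$. By concavity the gain is larger.
\end{proof}

Call a $t$-class \emph{active} if it spans an edge. A network is \emph{nested} if for each $t>0$ it has at most one active $t$-class.

\begin{theorem}\label{thm:nested}
Every NE of a concave flowNCG is full and nested. Moreover, from every full network at most $2B$ improving swaps lead to a nested network.
\end{theorem}
\begin{proof}
Buying an additional edge is improving, so a NE is full. It is nested by Lemma~\ref{lem:merge}(c).

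In a network that is not nested, take the least integer $t\geq 1$ with two active $t$-classes. Let $Y$ be a largest active $t$-class, let $X$ be another one, and perform a swap as in Lemma~\ref{lem:merge}. By the choice of $t$, the classes $X$ and $Y$ lie in the same $(t-1)$-class, so $\ell=t-1$. After the swap, $Y\cup\{v\}$ lies in an active $t$-class.

The nodes $v,y,z$ lie in one $(t-1)$-class before and after the swap. Hence the cuts with fewer than $t-1$ edges stay the same. For $s<t$, neither the $s$-classes nor their being active can therefore change, so $t$ never decreases.

The number of swaps made for one value of $t$ is at most the size of the active $t$-class of the final network. The nodes of this class have degree at least $t$. Summing over $t$ gives at most $\sum_vd(v)=2B$ swaps.
\end{proof}

In a nested network the agents can be ranked so that each has at least as much flow to every predecessor as it has edges to all its predecessors together.

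\begin{theorem}\label{thm:peel}
For every full nested network there are an order $v_1,\dots,v_n$ of the agents and numbers $h_2\ge\dots\ge h_n$ such that for all $j\geq 2$:
\begin{itemize}
\item[(i)] $\lambda(v_i,v_j)\ge h_j$ for all $i<j$;
\item[(ii)] at most $h_j$ edges join $v_j$ to $\{v_1,\dots,v_{j-1}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose an edge with the largest flow between its ends, and let $r$ be one of these ends. Put $h(v)=\lambda(r,v)$, so that $h(r)=\infty$. By (F1), $\lambda(a,c)\ge\min\{h(a),h(c)\}$ for all $a,c$. For adjacent $a,c$ equality holds. Indeed, for $t=\lambda(a,c)$ the $t$-classes of $a$ and of $r$ are both active, so they coincide.

It suffices to prove the following claim. Let $r\in U\subseteq V$ with $|U|\geq2$, let $s$ be the minimum of $h$ on $U$, and let $A=\{v\in U:h(v)=s\}$. Then some node of $A$ has at most $s$ edges into $U$. Given the claim, we build the order from the back by removing such nodes, and we put $h_j=h(v_j)$.

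Let $G'$ arise from the subgraph induced by $U$ by contracting $U\setminus A$ to a node $r'$ and deleting loops. A cut of $G$ with at most $s$ edges does not split $U\setminus A$. So it induces a cut of $G'$ with at most $s$ edges. Hence in $G'$ each node of $A$ has flow at most $s$ to $r'$ and to each of its neighbors in $A$.

Take a minimum cut in $G'$ between $r'$ and a node of $A$, and apply Lemma~\ref{lem:side} to the side avoiding $r'$. The second alternative is excluded, so some node of $A$ has degree at most $s$ in $G'$.
\end{proof}

The \emph{$t$-core} is the largest set of nodes that induces a subgraph of minimum degree at least $t$.

\begin{corollary}\label{cor:core}
Let $G$ be full and nested, for instance a NE of a concave flowNCG.
\begin{itemize}
\item[(a)] For every $t$, any two nodes of the $t$-core have flow at least $t$ in $G$.
\item[(b)] $W(G)\ge\max\{M,B\}$.
\end{itemize}
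\end{corollary}
\begin{proof}
(a) Let $v_j$ be the last node of the $t$-core in the order. Then $h_j\ge t$ by (ii), and the statement follows from (i).

(b) For $m\ge2$, the agents $v_m,\dots,v_n$ own at least $b_m+\dots+b_n$ edges. By (ii), at most $h_m+\dots+h_n$ edges touch them. Therefore
\[W(G)\ge\sum_{j\ge2}(j-1)h_j=\sum_{m\ge2}\sum_{j\ge m}h_j\ge\sum_{m\ge2}\sum_{j\ge m}b_j=M.\]
Also $W(G)\ge B$, since the flow between two nodes is at least the number of edges between them.
\end{proof}

\section{Price of Stability}
For an agent $v$ let $F_t=\sum_{x\ne v}\min\{\lambda(v,x),t\}$. In a full network no move of $v$ raises its own degree, so its flows stay at most $d(v)$. On $\{0,\dots,d(v)\}$, an increasing concave function is a constant plus a nonnegative combination of the functions $\min\{\cdot,t\}$ with $1\le t\le d(v)$. So $v$ plays a best response in every concave flowNCG if it maximizes all these $F_t$. For the avg-flowNCG it suffices that $v$ maximizes $F_{d(v)}$.

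\begin{lemma}\label{lem:br}
Let $G$ be full and saturated, and let $t\le d(v)$. Suppose that all nodes have degree at least $t$, or that $v$ buys edges only to nodes of degree at most $t$. Then no move of $v$ increases $F_t$.
\end{lemma}
\begin{proof}
In every network $F_t\le\sum_{x\ne v}\min\{d(x),t\}$, and equality holds in $G$. In the first case this sum has its largest possible value $(n-1)t$. In the second case, deleting the edges of $v$ lowers the sum by exactly $b_v$, and $b_v$ new edges raise it by at most $b_v$.
\end{proof}

\begin{theorem}\label{thm:pos}
For all positive integer budgets, $G^*$ is a NE of the min-flowNCG and of every concave flowNCG. In particular, these games have PoS $1$.
\end{theorem}
\begin{proof}
All degrees in $G^*$ are at least $\tau$. A node $i$ with an incoming edge has $d_i^*>b_i$ and thus $d_i^*\le\tau+1$. So Lemma~\ref{lem:br} applies to every $v$ and every integer $t\le d(v)$. This settles the concave games.

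In the min-flowNCG no move raises $\lambda(G)$ above $\tau$, by Theorem~\ref{thm:opt}. After a move that keeps $\lambda(G)=\tau$, the second objective of $v$ equals $F_{\tau+1}-(n-1)\tau$. It is zero if $d(v)=\tau$. Otherwise it has not increased, by Lemma~\ref{lem:br}.
\end{proof}

\section{Price of Anarchy}
\subsection{Integer Capacities}
We first show that Corollary~\ref{cor:core}(b) is tight up to a constant for every budget vector. The idea is to let the richest agents spend their money on those who are next in wealth.

\begin{theorem}\label{thm:bad}
For all positive integer budgets, the avg-flowNCG has a NE $G$ with $W(G)\le5M+B$.
\end{theorem}
\begin{proof}
List every budget twice: $e_i=b_{\lceil i/2\rceil}$ for $1\le i\le2n$. Let $\theta$ be the least integer with $\sum_{i\le n}\max\{e_i,\theta\}\ge2B$. Since $\sum_{i\le n}e_i<2B$, we have $\theta\ge2$. We construct a saturated NE with nonincreasing degrees $d_i\le\max\{e_i,\theta\}$.

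If $\theta>\tau$, then $G^*$ is such a NE. So let $\theta\le\tau$, which gives $\sum_i\max\{b_i,\theta\}\le2B$. Start with $d_i=\max\{b_i,\theta\}$. Raise the entries in unit steps, from left to right and each up to $\max\{e_i,\theta\}$, until the sum is $2B$. The sequence remains nonincreasing.

Let $p$ be the number of entries larger than $\theta$. If $p\ge1$ then $d_1=b_1$, and if $p=0$ then $d_1=d_2$. For $2\le j\le p$,
\[\sum_{i\le j}d_i\le\sum_{i\le j}e_i\le\sum_{i\le2j-2}e_i=2\sum_{i<j}b_i,\]
that is, $P_{j-1}\ge d_j$. It follows that $P_j\ge0$ for $0\le j\le p$. For $j>p$ the increments $2b_j-\theta$ of $P_j$ are nonincreasing, and $P_n=0$. So these $P_j$ are nonnegative as well.

Lemma~\ref{lem:real} now gives a full saturated network $G$. Each agent $i\le p$ buys edges only to nodes of degree at most $d_i$, and each agent $i>p$ has minimum degree. By Lemma~\ref{lem:br} with $t=d_i$, the network is a NE.

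It remains to bound $W(G)=\sum_{i\le n}(i-1)d_i$. Put $f_i=\max\{e_i,\theta-1\}-e_i\ge0$. Then $d_i\le1+e_i+f_i$. By the choice of $\theta$ we have $\sum_{i\le n}f_i<\sum_{i>n}e_i$. Hence
\[W(G)\le\binom n2+\sum_{i\le2n}(i-1)e_i=\binom n2+\sum_{j\le n}(4j-3)b_j=\binom n2+4M+B.\]
Finally $\binom n2\le M$, because all budgets are at least $1$.
\end{proof}

\begin{theorem}\label{thm:poa}
For every vector of positive integer budgets, the avg-flowNCG satisfies
\[\frac1{12}\min\Big\{n-1,\frac2{1-\gamma}\Big\}\;\le\;\mathrm{PoA}\;\le\;\min\Big\{n-1,\frac2{1-\gamma}\Big\}.\]
The upper bound holds for every concave flowNCG.
\end{theorem}
\begin{proof}
By~\eqref{eq:M} the minimum equals $(n-1)B/\max\{M,B\}$. The upper bound follows from Theorem~\ref{thm:opt} and Corollary~\ref{cor:core}(b). The lower bound follows from Theorems~\ref{thm:opt} and~\ref{thm:bad}.
\end{proof}

For $\gamma=0$ we recover the factor $2$ of~\cite{EFLM}. For power-law budgets $b_i=\lceil(n/i)^\beta\rceil$ with fixed $\beta\ge0$, evaluating $B$ and $M$ shows a threshold at Zipf's law:
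\[
\begin{array}{c|ccccc}
 & \beta<1 & \beta=1 & 1<\beta<2 & \beta=2 & \beta>2\\ \hline
\mathrm{PoA} & \Theta(1) & \Theta(\log n) & \Theta(n^{\beta-1}) & \Theta(n/\log n) & \Theta(n)
\end{array}
\]

\subsection{Real Capacities}\label{sec:real}
\begin{theorem}\label{thm:realcap}
Consider the avg-flowNCG with positive real budgets and nonnegative real capacities. An optimal NE exists, every NE satisfies the conclusions of Corollary~\ref{cor:core}, and both bounds of Theorem~\ref{thm:poa} hold.
\end{theorem}
\begin{proof}
Read ``total capacity'' for ``number of edges''. In Lemma~\ref{lem:merge}, let $v$ move capacity $\varepsilon>0$ instead of one unit. Take $\varepsilon$ below the capacity of $(v,y)$, and below half of every positive difference among $t$ and the cut values. The same proof shows that $v$ gains $\varepsilon$ towards each node of $Y$, loses at most $\varepsilon$ towards each other node of $X$, and loses nothing else. So every NE is full and nested. The proofs of Lemma~\ref{lem:side}, Theorem~\ref{thm:peel} and Corollary~\ref{cor:core} do not use integrality. Neither does the bound $W(G)\le\sum_{v<x}(d(v)+d(x))/2\le(n-1)B$.

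For the existence statements, apply Theorems~\ref{thm:pos} and~\ref{thm:bad} to the budgets $\lceil Nb_i\rceil$ and divide all capacities by $N$. Pass to convergent subsequences as $N\to\infty$. Flows are continuous in the capacities, and every real strategy is the limit of its roundings down to multiples of $1/N$. So both limits are NE. The first is optimal and has $W\ge(n-1)B/2$. The second has $W\le5M+B$.
\end{proof}

\section{Game Dynamics}
Now capacities are integers again and all budgets equal $k\geq1$. Improving moves alone do not lead to the optimum, since they can cycle or stop in a bad NE~\cite{EFLM}. We show that accepting ties removes both obstacles.

In the \emph{harmless dynamics}, in each step a uniformly random agent draws a uniformly random strategy and adopts it if the move is harmless. A \emph{sink equilibrium} is a strongly connected component without outgoing arcs in the digraph of harmless moves.

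\begin{theorem}\label{thm:dyn}
Consider the min-flowNCG or any concave flowNCG with equal budgets $k$.
\begin{itemize}
\item[(a)] From every network, at most $2kn^3$ harmless moves lead to a social optimum. Each move buys or swaps a single edge.
\item[(b)] Every harmless move from a social optimum leads to a social optimum.
\item[(c)] Every sink equilibrium consists of social optima. From every start, the harmless dynamics almost surely reach the set of social optima and stay there.
\end{itemize}
\end{theorem}

In a full network, call a node \emph{heavy} if its degree exceeds $2k$ and \emph{light} if its degree is below $2k$. Every connected component has average degree $2k$, so it has a heavy node exactly if it has a light one. Let $D$ be the least hop distance between a heavy and a light node, with $D=0$ if the network is regular. Put
\[\Phi=\sum_{a<c}\min\{\lambda(a,c),2k\},\qquad\sigma=\sum_v\max\{d(v)-2k,0\}.\]
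The plan is to push surplus degree along a shortest path towards a light node. Whenever a cut blocks this, the same cut will give us a swap that increases $\Phi$.

\begin{lemma}\label{lem:step}
Every full network that is not optimal admits a swap that lexicographically increases $(\Phi,-\sigma,-D)$ and is harmless in the min-flowNCG and in every concave flowNCG.
\end{lemma}
\begin{proof}
We have $\lambda(G)<2k$. Note that a move is harmless in the min-flowNCG if no flow $\lambda(a,c)$ falls below the old value of $\min\{\lambda(a,c),\lambda(G)+1\}$.

\medskip\noindent\textbf{The network is regular.} All cuts are even, so $\lambda(G)\le2k-2$. Apply Lemma~\ref{lem:side} with $s=2k-1$ to both sides of a minimum cut. This gives two different active $2k$-classes $X$ and $Y$, say with $|X|\le|Y|$. Perform a swap as in Lemma~\ref{lem:merge}. By parity, $\ell\le2k-2$.

The swap is improving in every concave game. It is harmless in the min-flowNCG, since flows that drop remain at least $2k-1\ge\lambda(G)+1$. It raises $\Phi$ by at least $|X||Y|-\binom{|X|}2>0$.

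\medskip\noindent\textbf{The network is not regular.} Take a path of length $D$ from a heavy node $y$ to a light node, and let $z$ be the node after $y$. Then $d(z)\le2k$. Call $v$ a \emph{supplier} if it owns an edge $(v,y)$. There are $d(y)-k>k$ such edges, which is more than half of the edges at $y$.

Let $\rho(a,c)=\lambda(a,c)$ if $y\notin\{a,c\}$, and let $\rho(a,y)=\rho(y,a)=\min\{\lambda(a,y),2k\}$. Define $R$ as in (F4), so that $d(X)\ge R(X)$ for all $X$. Call $X$ \emph{tight} if $y\notin X$ and $d(X)=R(X)$. We make two observations.

\emph{(1) If two tight sets $X,X'$ share a neighbor of $y$, then $X\cup X'$ is tight.} An edge joins $X\cap X'$ to $y\notin X\cup X'$. So (F2) gives
\[R(X)+R(X')=d(X)+d(X')>d(X\setminus X')+d(X'\setminus X)\ge R(X\setminus X')+R(X'\setminus X).\]
Hence the first alternative of (F4) holds, and
\[d(X)+d(X')\le R(X\cap X')+R(X\cup X')\le d(X\cap X')+d(X\cup X')\le d(X)+d(X').\]
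Equality holds throughout, which proves (1).

\emph{(2) Let $v$ be a supplier and $w\notin\{v,y\}$. If no tight set contains both $v$ and $w$, then after swapping $(v,y)$ for $(v,w)$ every pair $a,c$ has flow at least $\rho(a,c)$.} A cut that loses an edge has a side $X$ that contains $v$ and $w$ but not $y$. This side had $d(X)\ge R(X)+1$, which proves (2).

A swap as in (2) does not decrease any term of $\Phi$. It is therefore harmless in the min-flowNCG.

If $z$ lies in a tight set, let $T$ be the union of all tight sets containing $z$. By (1), $T$ is tight. Otherwise let $T=\{z\}$.

\medskip\emph{Case 1: some supplier $v$ is not in $T$.} Swap $(v,y)$ for $(v,z)$. By (2), the only flow of $v$ that can drop is $\lambda(v,y)$. It drops by at most one, and only if $t:=\lambda(v,y)>2k$. In that event $\lambda(v,z)\le d(z)<t$, so $z$ is not in the $t$-class of $v$. By Lemma~\ref{lem:merge}(b), $\lambda(v,z)$ increases. By concavity this gain covers the loss, so the swap is harmless.

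If $z$ was light, $\sigma$ decreases. Otherwise $d(z)=2k$, so $\sigma$ is unchanged and $z$ becomes heavy. The rest of the path is intact, so $D$ decreases.

\medskip\emph{Case 2: all suppliers are in $T$.} Since $z$ owns only $k$ edges, $T\ne\{z\}$, so $T$ is tight. Put $m=d(T)$. More than half of the edges at $y$ lead to $T$, so
\begin{equation}\label{eq:T}
d(T\cup\{y\})<m.
\end{equation}
Choose $a\in T$ and $c\notin T$ with $\rho(a,c)=m$. By~\eqref{eq:T} we must have $c=y$. Hence $m=\rho(a,y)\le2k<d(y)$, so $y$ has a neighbor $w\notin T$.

Let $v$ be any supplier. No tight set contains both $v$ and $w$. Otherwise, by (1), its union with $T$ would be a larger tight set containing $z$. Swap $(v,y)$ for $(v,w)$. Since $\lambda(v,y)\le d(T)\le2k$, observation (2) shows that no flow of $v$ drops. So the swap is harmless.

Let $\ell=\lambda(a,w)$ before the swap. By~\eqref{eq:T}, $\ell<m\le2k$. We show that after the swap every set $S$ with $w\in S$ and $a\notin S$ has more than $\ell$ edges leaving it.
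\begin{itemize}
\item If $y\in S$, then by (2) the cut keeps at least $\rho(a,y)=m>\ell$ edges.
\item If $y\notin S$ and $v\notin S$, the cut gains an edge.
\item If $y\notin S$ and $v\in S$, the edge $(v,y)$ joins $S\cap T$ to the complement of $S\cup T$. The set $T\setminus S$ separates $a$ from $y$, and $S\setminus T$ separates $w$ from $a$. So before the swap (F2) gives
\[d(S)+m\ge d(T\setminus S)+d(S\setminus T)+2\ge m+\ell+2.\]
The cut keeps at least $\ell+1$ edges.
\end{itemize}
Thus $\lambda(a,w)$ increases, and so does $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
(a) Buying an edge is harmless, and at most $kn$ purchases make the network full. Then apply Lemma~\ref{lem:step} until the network is optimal.

At most $kn(n-1)$ swaps increase $\Phi$. Each of them raises $\sigma$ by at most one, and no other swap raises $\sigma$. Initially $\sigma\le kn$, so at most $kn^2$ other swaps lower $\sigma$. Each swap of these two kinds is preceded by a run of at most $n-2$ swaps that lower only $D$. The total number of moves is at most $kn+(2kn^2-kn)(n-1)\le2kn^3$.

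(b) An optimum is full and $2k$-regular, so after a move of $v$ its degree is at most $2k$. The move is therefore harmless only if all flows of $v$ remain $2k$. By (F1) we then still have $\lambda(G)=2k$.

(c) The set of optima is closed under harmless moves and reachable from every network. So it contains every sink equilibrium, and it absorbs the finite Markov chain almost surely.
\end{proof}

The same proof applies if the agents draw only single purchases and swaps. In the min-flowNCG and the avg-flowNCG, each move of (a) can be found in polynomial time by trying all swaps.

The assumption of equal budgets cannot be dropped. Take the avg-flowNCG with budgets $(6,1,1)$. In the unique optimum, agent $1$ buys three edges to each other agent, agents $2$ and $3$ buy edges to each other, and $W=15$. Agent $1$ can switch to four and two edges. Its flows change from $5,5$ to $6,4$, so the move is harmless, but $W$ drops to $14$.

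\section{Conclusion}
The efficiency of bandwidth-driven network creation depends on how the budgets are distributed. With equal budgets, the inefficient equilibria persist only if the agents refuse moves that cost them nothing. With unequal positive budgets an optimal equilibrium still exists, but the worst equilibrium of the avg-flowNCG is worse by a factor of order $\min\{n,1/(1-\gamma)\}$. In every equilibrium of that game, the nodes of the $t$-core are pairwise $t$-edge-connected.

Three questions remain open. How long do random harmless dynamics take, and does a natural local tie-breaking rule make them fast? Does Theorem~\ref{thm:dyn} extend to unequal budgets in the min-flowNCG? Can an integer best response in the avg-flowNCG be computed in polynomial time?

\end{document}
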